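# Layer-Wise Normalization Follows a Nonholonomic Sharpness Flow and Stops Short of Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

SING normalizes the gradient of each parameter tensor separately, and was proposed as a way to reach wide minima. We determine which minima this update selects at a small learning rate $\eta$. Started anywhere near a nondegenerate point of a manifold of minimizers, and with a negligible perturbation, the iterates lock onto a direction of locally maximal curvature. They then follow an explicit flow for order $\eta^{-2}$ steps. This flow decreases a layer-wise sharpness, but it is subject to velocity constraints: a network with $D$ tensors loses exactly $D-1$ directions of motion. Near a nondegenerate flattest minimum, the flow therefore misses that minimum from almost every starting point as soon as $D\ge2$. The same theorem covers spectral descent and other non-Euclidean normalizations. We solve the flow for a two-layer linear network, where it stops at arbitrarily sharp minima, and we give a small change to the normalization that removes the obstruction.

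## 1 Introduction

An overparameterized network has a continuum of minimizers, and the optimizer decides which one is returned. Normalized methods keep moving after the loss has become small, since their steps do not shrink with the gradient. Arora, Li and Panigrahi [1] showed that, when the whole gradient is divided by its Euclidean norm, this motion is a gradient flow of the logarithm of the top Hessian eigenvalue. Practical methods often normalize each tensor on its own.

Courtois et al. [4] motivate one such method, SING, by its ability to leave narrow minima. They prove that one step exits a ball of radius $r$ once $\eta\ge 2r/\sqrt D$, where $D$ is the number of tensors, and they read this as an advantage of depth. They also report an almost periodic oscillation during training. A one-step bound leaves open where this oscillation takes the iterates, and whether the minimum they reach is flat.

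**Contributions.** We answer both questions for the iteration analyzed in [4], with full gradients and a small learning rate.

- We identify the limiting motion along the minimizers and prove convergence to it, with error $O(\eta\log^4\eta)$ beyond the initial displacement (Theorem 3.2). The initial point is arbitrary in a neighborhood independent of $\eta$. Alignment with the direction of oscillation is part of the conclusion.
- We show that the limit is a gradient flow under $D-1$ velocity constraints, which need not be integrable. Near a nondegenerate flattest minimum, it is attracted to a $(D-1)$-dimensional manifold of rest points, only one of which is flat (Theorem 3.3).
- We prove these results for general normalizations, with $D$ replaced by the codimension of the set of possible steps. This includes spectral descent, that is, Muon without momentum. It also yields a remedy (Section 5.2).

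Section 2 sets up the iteration and Section 3 states the results. Section 4 covers earlier work, and Section 5 solves an example and lists limitations. The proofs are in Appendix A.

## 2 Algorithm

Let $F:\mathbb R^p\to\mathbb R$ be $C^\infty$. We assume that $F$ vanishes on a smooth manifold $\mathcal M$ of local minimizers, of codimension $n\geq1$, and that $H(z)=\nabla^2F(z)$ has rank $n$ on $\mathcal M$. The standard example is a least-squares loss on $n$ samples whose Jacobian has full rank.

A vector $x$ is split into tensors $x_{I_1},\dots,x_{I_D}$. SING centralizes each block of the gradient and then divides it by its norm. Centralization is a block-wise orthogonal projection, so it amounts to restricting $F$ to an affine subspace. We identify that subspace with $\mathbb R^p$. The step direction is then the maximizer of $\langle\nabla F(x),\cdot\rangle$ over a product of $D$ unit spheres.

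More generally, let $\Sigma=-\Sigma$ be a compact smooth submanifold without boundary that spans $\mathbb R^p$, and let $D$ be its codimension. Define the norm $N(g)=\max_{u\in\Sigma}\langle g,u\rangle$, and let $U(g)$ be a measurable choice of maximizer. We study

$$
x_{t+1}=x_t-\eta u_t+\xi_t,\qquad u_t=U(\nabla F(x_t)).\tag{1}
$$

The perturbations $\xi_t$ are independent and uniform in the ball of radius $\eta^q$. The exponent $q\ge4$ is fixed and may be as large as desired. A perturbation of size $\eta^{100}$ is likewise used in [1].

| Method | $\Sigma$ | $D$ |
|---|---|---|
| Normalized gradient descent | unit sphere | $1$ |
| SING | product of unit spheres | number of tensors |
| Spectral descent | product of Stiefel manifolds | $\sum_k m_k(m_k+1)/2$ |

In the last row, $m_k$ is the smaller dimension of the $k$-th weight matrix.

## 3 Theoretical Analysis

Proposition 3.1 shows that our nondegeneracy assumption is generic. Theorem 3.2 gives the limiting flow, and Theorem 3.3 describes where it ends. We write $|\cdot|$ for the Euclidean norm.

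### 3.1 Directions of oscillation

If $u$ maximizes $\langle g,\cdot\rangle$ on $\Sigma$, let $\Lambda_g$ be minus the Hessian of this function at $u$. It is a quadratic form on the tangent space $T_u\Sigma$. We call $g$ *regular* if the maximizer is unique and $\Lambda_g$ is positive definite. For SING this means that no block of $g$ vanishes. For spectral descent it means that every block has full rank.

**Definition 3.1.** Let $z\in\mathcal M$ and $H=H(z)$. A *mode* at $z$ is a point $u\in\Sigma$ with $Hu\ne0$ that maximizes $\langle Hu,\cdot\rangle$ on $\Sigma$. Write $\Lambda=\Lambda_{Hu}$. The mode is *nondegenerate* if

1. $Hu$ is regular;
2. the form $\Lambda-H$ is nonsingular on $T_u\Sigma$;
3. the space $H\,T_u\Sigma$ has dimension $n-1$, the largest possible value.

It is a *peak* if, in addition, $\Lambda-H$ is positive definite on $T_u\Sigma$. The point $z$ is nondegenerate if all its modes are.

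Modes are critical points of $\frac12u^\top Hu$ on $\Sigma$, with Hessian $H-\Lambda$. Peaks are thus strict local maximizers of the curvature. At a nondegenerate point, the global maximizers are among them. For SING, the modes solve the multivariate eigenvalue problem [2]

$$
(Hu)_{I_k}=\lambda_k u_{I_k},\quad\lambda_k\ge0,\qquad\text{and}\qquad \Lambda[y,y]=\sum_{k=1}^D\lambda_k|y_{I_k}|^2.\tag{2}
$$

**Proposition 3.1 (Genericity).** *Suppose that $\Sigma$ lies on a Euclidean sphere centered at the origin and that $\dim\Sigma\ge n-1$. Then, for almost every $J\in\mathbb R^{n\times p}$, all modes of $H=J^\top J$ are nondegenerate.*

For SING the condition is $p\ge n+D-1$. Individual tensors may be arbitrarily small.

### 3.2 Convergence to a constrained flow

By the implicit function theorem, a peak continues to a smooth *branch* $z\mapsto u(z)$ of peaks. The sharpness of this branch is $S(z)=u(z)^\top H(z)u(z)$, and its differential on $\mathcal M$ is $dS[y]=\nabla^3F(z)[u,u,y]$.

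**Definition 3.2.** The *admissible velocities* at a peak $u$ of $z$ are

$$
\mathcal V(z,u)=T_z\mathcal M\cap T_u\Sigma .\tag{3}
$$

The *constrained sharpness flow* is

$$
\dot z=V(z,u):=\operatorname*{argmin}_{y\in\mathcal V(z,u)}\Big\{\tfrac14\nabla^3F(z)[u,u,y]+\tfrac12\Lambda[y,y]\Big\},\tag{4}
$$

where $u(\tau)$ is a peak at $z(\tau)$ that depends continuously on $\tau$.

Along the flow, $\dot S=-4\Lambda[\dot z,\dot z]\le0$. Since $T_z\mathcal M=\ker H$, condition 3 shows that $\mathcal V$ has codimension exactly $D-1$ in $T_z\mathcal M$.

**Theorem 3.2 (Limiting flow).** *Let $z_0\in\mathcal M$ be nondegenerate. Let $T>0$ be such that, for every peak $u$ at $z_0$, the solution of (4) from $(z_0,u)$ exists on $[0,T]$. There are $C,c,\delta,\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $|x_0-z_0|\le\delta$, then with probability at least $1-e^{-c\log^2\eta}$ one of these solutions satisfies*

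$$
\max_{t\le T/\eta^2}|x_t-z(t\eta^2)|+\Big(\eta^2\sum_{t\le T/\eta^2}|u_t-s_t\,u(t\eta^2)|^2\Big)^{1/2}\le C\big(|x_0-z_0|+\eta\log^4\eta\big).\tag{5}
$$

*Here $s_t=(-1)^t$ if $n\ge2$. If $n=1$, the bound holds for some signs $s_t$, and it also holds with $\xi_t=0$, provided no iterate lies on $\mathcal M$.*

For the unit sphere, (4) is the flow $\dot z=-\frac14\nabla_{\mathcal M}\log\lambda_{\max}(H)$ of [1]. For SING, (3) imposes

$$
\langle\dot z_{I_k},u_{I_k}\rangle=0\qquad\text{for every }k.\tag{6}
$$

The reason is elementary. Two steps displace the parameters by $-\eta(u_t+u_{t+1})$. In each tensor, the sum of two unit vectors is orthogonal to their difference, which is close to $2u_t$ during an oscillation. Staying on $\mathcal M$ accounts for only one of these $D$ constraints, namely $\langle \dot z,Hu\rangle=0$. This is why the phenomenon is absent when $D=1$.

### 3.3 Stalling before flat minima

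When $D=1$, the rest points of (4) are exactly the critical points of $S$. Each further unit of codimension adds a dimension of rest points.

**Theorem 3.3 (Stalling).** *Let $z^\*$ be a local minimizer on $\mathcal M$ of the sharpness $S$ of a branch, at which the Hessian of $S$ is positive definite. Near $z^\*$:*

1. *the rest points of (4) form a smooth manifold $\mathcal R$ of dimension $D-1$;*
2. *every solution converges exponentially fast to a point of $\mathcal R$;*
3. *the solutions that converge to $z^\*$ lie on a submanifold of $\mathcal M$ of codimension $D-1$.*

*In particular, if $D\ge2$, the limit is not a critical point of $S$ for almost every starting point near $z^\*$.*

The missing directions have a concrete meaning for SING. By (6), a tensor consisting of one scalar does not drift at all.

Next, consider least squares with targets $Y$ and Jacobian $J$, for a model that is homogeneous of degree one in each tensor. The layer rescalings $y_{I_k}=c_kz_{I_k}$ with $\sum_kc_k=0$ are tangent to $\mathcal M$. Euler's identity and (2) give

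$$
\lambda_k\langle y_{I_k},u_{I_k}\rangle=c_k\langle Y,Ju\rangle .
$$

If $\langle Y,Ju\rangle\neq0$, no nonzero rescaling is admissible. The rescalings then form a complement of $\mathcal V$ in $T_z\mathcal M$.

## 4 Related Work

The closest result is that of Arora, Li and Panigrahi [1], which treats the unit sphere. Their tracking theorem assumes an additional condition on the iterate at the end of the descent phase. Theorem 3.2 needs no such condition. In their setting it does ask for more smoothness, a perturbation at every step, and simple nonzero eigenvalues at $z_0$. Their argument uses an eigenbasis of the Hessian, which is not available for (2). Josz [8] obtains convergence of Euclidean normalized descent to flat minima from Lyapunov functions and decreasing step sizes.

Block normalization was studied by Yu et al. [14] before SING [4]. Islamov et al. [6] define the generalized sharpness $\max_{\|u\|=1}u^\top Hu$, and observe experimentally that it governs the edge of stability of normalized non-Euclidean methods. Our $S$ is its local counterpart. Rhee, Simon and Karkada [13] find conserved quantities of the continuous-time Muon flow in matrix factorization. That flow describes the descent phase, which precedes the motion studied here.

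Central flows [3] model the averaged motion of oscillating optimizers through a heuristic derivation. Rigorous limits along a manifold of minimizers are known when the motion is driven by gradient noise, for SGD [11] and Adam [10], following Katzenberger [9]. We know of no earlier derivation of (4), or of the constraint (3), for $D\ge2$.

Our proof borrows three ideas. The inner product of consecutive states is used as a potential by Long and Narayanan [12] for diffusion on graphs. The coupling in Lemma A.4 follows Jin et al. [7]. The projection used for $n=1$ is in the spirit of [9, 11, 1].

## 5 Examples

### 5.1 A two-layer linear network

Let $F(a,b)=\frac12(\langle a,b\rangle-1)^2$, with two tensors $a,b\in\mathbb R^d$, and apply layer-wise normalization without centralization. On $\mathcal M=\{\langle a,b\rangle=1\}$ we have $\lambda_{\max}(H)=|a|^2+|b|^2$, whose minimum is $2$.

Every point of $\mathcal M$ is nondegenerate. The peaks are $\pm(b/|b|,a/|a|)$, with

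$$
S=(|a|+|b|)^2,\qquad \lambda_1=|b|\sqrt S,\qquad\lambda_2=|a|\sqrt S .
$$

The flow (4) is

$$
\dot a=-\frac{a-b/|b|^2}{2|a||b|},\qquad \dot b=-\frac{b-a/|a|^2}{2|a||b|}.
$$

Put $\rho=|a||b|\ge1$. Both $\log|a|$ and $\log|b|$ have derivative $-(1-\rho^{-2})/(2\rho)$. Hence $\kappa=|a|/|b|$ is conserved and $\dot\rho=-(1-\rho^{-2})$, so $\rho\to1$. For the iterates started at a point of $\mathcal M$ with ratio $\kappa$, Theorem 3.2 gives, in probability,

$$
\lim_{T\to\infty}\lim_{\eta\to0}\lambda_{\max}\big(\nabla^2F(x_{\lfloor T/\eta^2\rfloor})\big)=\kappa+\kappa^{-1}.
$$

The flow aligns the two layers and never balances them. Its final sharpness can be arbitrarily large.

Here $\mathcal V$ is the kernel of the form $\langle b,da\rangle$ on $\mathcal M$. The exterior derivative of this form pairs $b^\perp$ with $a^\perp$ nondegenerately, because $\langle a,b\rangle\ne0$. For $d\ge2$ the constraint is therefore a contact structure, and in particular it is not integrable.

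### 5.2 A normalization that does not stall

Fix an integer $m\ge1$ and take the smooth hypersurface $\Sigma=\{u:\sum_k|u_{I_k}|^{2m}=1\}$. With $s=2m/(2m-1)$, the step becomes

$$
U(g)_{I_k}=\Big(\frac{|g_{I_k}|}{N(g)}\Big)^{\frac1{2m-1}}\frac{g_{I_k}}{|g_{I_k}|},\qquad N(g)=\Big(\sum_k|g_{I_k}|^{s}\Big)^{1/s}.
$$

Every $g$ with nonzero blocks is regular, and this step tends to the SING step as $m\to\infty$. For each finite $m$ the codimension is one, so (4) is an unconstrained Riemannian gradient flow of $S$.

In the example above, $S=(|a|^s+|b|^s)^{2/s}$ has compact sublevel sets on $\mathcal M$. Its critical points satisfy $|a|^{s-2}a=\mu b$ and $|b|^{s-2}b=\mu a$, which forces $a=b$. Thus $\lambda_{\max}(H)\to2$ along the flow from every starting point.

### 5.3 Limitations

We treat full gradients and a constant learning rate, without momentum, weight decay or Adam. The constants depend on the loss and on the dimension. Theorem 3.2 does not say which peak is selected, and it stops if that peak degenerates. Stalling is proved on the time scale $\eta^{-2}$, and slower motion is not excluded. Proposition 3.1 concerns unstructured Jacobians, so nondegeneracy has to be checked separately for a given architecture.

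## 6 Conclusion

Layer-wise normalization reduces sharpness along the minimizers, but only through velocities tangent to the set of possible steps. Each additional tensor removes one such velocity. Whether the limiting flow reaches a nondegenerate flattest minimum is decided by the codimension of that set: it does locally in codimension one, and it almost never does in higher codimension. It remains to determine how much of the constraint survives when the normalized gradient is passed to Adam.

## References

[1] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022. arXiv:2205.09745.

[2] M. Chu, J. Watterson. On a multivariate eigenvalue problem, Part I. *SIAM J. Sci. Comput.*, 1993.

[3] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

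[4] A. Courtois, D. Scieur, J.-M. Morel, P. Arias, T. Eboli. SING: A plug-and-play DNN training technique. arXiv:2305.15997, 2023.

[5] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[6] R. Islamov, M. Crawshaw, J. Cohen, R. Gower. Non-Euclidean gradient descent operates at the edge of stability. ICML, 2026. arXiv:2603.05002.

[7] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[8] C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

[9] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

[10] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. NeurIPS, 2025.

[11] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

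[12] J. Long, B. Narayanan. Diffusion on graphs is eventually periodic. *J. Comb.*, 2019.

[13] M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

[14] A. W. Yu et al. Block-normalized gradient method: an empirical study for training deep neural network. arXiv:1707.04822, 2017.

## A Theorems & Proofs

The proof of Theorem 3.2 has four parts. A potential forces the iterates close to a two-cycle. The perturbation excludes unstable and degenerate cycles. A four-step estimate keeps the iterates on the selected branch, even at the threshold of linear stability. Averaging then gives (4).

### A.1 Notation

Constants $C,c$ and those in $O(\cdot)$ do not depend on $\eta$, $t$ or $x_0$. We put $L=\lceil\log^2\eta\rceil$. For small $\eta$, any fixed power of $1/\eta$ is absorbed by $e^{-cL}$ after decreasing $c$. We write $\partial$ for differentials.

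By the implicit function theorem, regular vectors form an open cone on which $U$ is smooth, odd and homogeneous of degree zero. Its differential $\partial U(g)$ equals $\Lambda_g^{-1}$ on $T_{U(g)}\Sigma$ and vanishes on the orthogonal complement. On compact sets of regular vectors,

$$
\langle g,U(g)-u'\rangle\ge c|U(g)-u'|^2\qquad(u'\in\Sigma).\tag{7}
$$

Near a point of $\mathcal M$, let $\nu(x)\in\mathbb R^n$ be the normal displacement of $x$ in a smooth orthonormal normal frame. Taylor's formula with integral remainder gives $F=\frac12\nu^\top K(x)\nu$, with $K$ smooth and positive definite. Set $f=K^{1/2}\nu$ and $J=\partial f$. Then $F=\frac12|f|^2$, the matrix $J$ has rank $n$, and $H=J^\top J$ on $\mathcal M$.

A *chart* is a small closed ball on a neighborhood of which this holds. Changing the frame multiplies $f$ by a smooth orthogonal matrix. At points of a chart outside $\mathcal M$, we define modes and peaks with $J^\top J$ in place of $H$.

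A mode satisfies $|Ju|^2=N(J^\top Ju)\ge c|Ju|$, so $|Ju|\ge c$ and the modes at a point form a closed set. At $z_0$ they are isolated by condition 2, hence finite in number. Each is determined by the direction of $Ju$, since $u=U(J^\top Ju)$.

Finally, put

$$
J_t=J(x_t),\qquad r_t=f(x_t)/\eta,\qquad w_t=u_t+u_{t-1},\qquad P_t=-\langle r_t,r_{t+1}\rangle .
$$

The step $u_t$ maximizes $\langle J_t^\top r_t,\cdot\rangle$. Almost surely $r_t\ne0$ for $t\ge1$. Taylor's formula and $x_{t+1}-x_{t-1}=-\eta w_t+O(\eta^4)$ give

$$
r_{t+1}=r_t-J_tu_t+O(\eta),\qquad r_{t+1}-r_{t-1}=-J_tw_t+O(\eta|w_t|+\eta^3).\tag{8}
$$

### A.2 Approaching a two-cycle

**Lemma A.1.** *In a chart, $|r_{t+1}|\le\max(R,|r_t|-c)$ for a constant $R$ and small $\eta$. Consequently, for small $\delta$, there is a deterministic time $1\le t_0\le1+C|x_0-z_0|/\eta$ from which $|r_t|\le R$, as long as the iterates remain in the chart of $z_0$.*

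*Proof.* We have $\langle r_t,J_tu_t\rangle=N(J_t^\top r_t)\ge c|r_t|$. Hence $|r_t-J_tu_t|^2\le|r_t|^2-2c|r_t|+C$, and (8) gives the first claim. The second follows from $|r_0|\le C|x_0-z_0|/\eta$. The distance traveled up to $t_0$ is $O(|x_0-z_0|+\eta)$, so the iterates have not left the chart. ∎

**Lemma A.2.** *Let $d_t=\langle J_t^\top r_t,w_t\rangle$. Then $d_t\ge0$ and, while $r_t$ is bounded,*

$$
P_t-P_{t-1}=d_t+O(\eta|w_t|+\eta^3).\tag{9}
$$

*If $J_t^\top r_t$ lies in a fixed compact set of regular vectors, then $d_t\ge c|w_t|^2$.*

*Proof.* We have $P_t-P_{t-1}=-\langle r_t,r_{t+1}-r_{t-1}\rangle$, so (9) follows from (8). The bounds on $d_t$ follow from the optimality of $u_t$ and from (7), with $u'=-u_{t-1}$. ∎

**Lemma A.3.** *Suppose $0<|r_t|\le R$, and write $J=J(z_0)$. There are a mode $u$ at $z_0$ and $\alpha\in[0,1]$ such that, with $v=Ju$,*

$$
r_t=\alpha v+o(1),\qquad r_{t+1}=-(1-\alpha)v+o(1),\qquad r_t/|r_t|=v/|v|+o(1).
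$$

*The errors tend to zero uniformly as $\eta+|x_t-z_0|+d_{t+1}\to0$.*

*Proof.* By compactness it suffices to examine a limit $(r,r',\theta,u)$ of $(r_t,r_{t+1},r_t/|r_t|,u_t)$. By (8), $r-r'=Ju$. The point $u$ maximizes $\langle J^\top\theta,\cdot\rangle$ and $\langle J^\top r,\cdot\rangle$. Since $d_{t+1}\to0$, we have $N(J^\top r')+\langle J^\top r',u\rangle=0$, so $u$ also maximizes $\langle-J^\top r',\cdot\rangle$. It therefore maximizes the sum $\langle J^\top Ju,\cdot\rangle$. Moreover $\langle\theta,Ju\rangle=N(J^\top\theta)>0$, so $u$ is a mode.

First-order optimality makes $\theta$, $r$ and $r'$ orthogonal to $JT_u\Sigma$. This space has dimension $n-1$, so all three vectors are multiples of $v$. Their signs are fixed by $\langle\theta,v\rangle>0$, $\langle r,v\rangle\ge0$ and $\langle-r',v\rangle\ge0$. ∎

### A.3 Excluding unstable and degenerate cycles

Sections A.3 and A.4 assume $n\ge2$. For a nondegenerate mode $u$ at a point $x$ of a chart, put

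$$
v=Ju,\qquad A=\partial U(J^\top v),\qquad M=JAJ^\top .\tag{10}
$$

The matrix $M$ is symmetric and positive semidefinite, with range $JT_u\Sigma=v^\perp$. Its nonzero eigenvalues are those of the form $J^\top J$ relative to $\Lambda$ on $T_u\Sigma$. Thus $I-M$ is invertible, and $u$ is a peak exactly when $M\prec I$.

Let $G(r)=r-JU(J^\top r)$, with $J=J(x)$ frozen. For $0<\alpha<1$, this map exchanges $r^0=\alpha v$ and $r^1=-(1-\alpha)v$. We call this the *cycle* $(x,u,\alpha)$. Its multiplier is

$$
E_\alpha=\partial G(r^1)\,\partial G(r^0)=\Big(I-\frac M{1-\alpha}\Big)\Big(I-\frac M\alpha\Big)=I-\frac{M(I-M)}{\alpha(1-\alpha)}.\tag{11}
$$

The cycle is *unstable* if $E_\alpha$ has spectral radius greater than one. This always holds if $u$ is not a peak. For a peak, it holds exactly when

$$
|v|^2\alpha(1-\alpha)<P_*:=\tfrac12|v|^2\,\|M(I-M)\|.
$$

Note that $P_*>0$ because $n\ge2$. We say that the window at $t$ *$\varepsilon$-shadows* the cycle if $|x_{t+j}-x|\le\varepsilon$ and $|r_{t+j}-r^{j\bmod2}|\le\varepsilon$ for $0\le j\le2L$.

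**Lemma A.4.** *Let $\mathcal K$ be a compact set of unstable cycles. There are $\varepsilon,c>0$ such that, for small $\eta$ and every $t\ge1$, the window at $t$ $\varepsilon$-shadows some cycle of $\mathcal K$ with probability at most $e^{-cL}$.*

*Proof.* By a finite covering, it suffices to treat one cycle. Let $\Psi(y)=y-\eta U(\nabla F(y))$. Suppose that $y,y'$ are within $\varepsilon$ of $x$, and that $f(y)/\eta$ and $f(y')/\eta$ are within $\varepsilon$ of $r^i$. Then

$$
\nabla F(y)-\nabla F(y')=J(y)^\top\big(f(y)-f(y')\big)+\big(J(y)-J(y')\big)^\top f(y')=\big(J^\top J+O(\varepsilon+\eta)\big)(y-y').
$$

Both gradients, divided by $\eta$, are close to the regular vector $J^\top r^i$. Therefore

$$
\Psi(y)-\Psi(y')=\big(X_i+O(\varepsilon+\eta)\big)(y-y'),\qquad X_i=I-\partial U(J^\top r^i)J^\top J.\tag{12}
$$

Since $JX_1X_0=E_\alpha J$ and $J$ is onto, $X_1X_0$ has spectral radius greater than one. Split $\mathbb R^p$ into its invariant subspaces for eigenvalues of modulus greater than one and at most one, and write $h=h_++h_-$ accordingly. In adapted norms, every matrix close enough to $X_1X_0$ preserves the cone $\{|h_-|\le|h_+|\}$ and multiplies $|h_+|$ on it by at least some $\lambda>1$.

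Fix a unit vector $e$ in the first subspace, and condition on all perturbations except $\xi_{t-1}$. Suppose two values of $\xi_{t-1}$ differ by $se$ and both produce shadowing. By (12), the two runs are at distance at least $c\lambda^L|s|$ at time $t+2L$, so $|s|\le C\lambda^{-L}$. Fubini's theorem bounds the conditional probability by $C\eta^{-q}\lambda^{-L}$. ∎

The cases $\alpha\in\{0,1\}$ need a different argument, since $G$ is discontinuous at zero. Consider the points $x$ with $|x-z_0|\le\varepsilon$, and write $r=f(x)/\eta$. For each mode $u$ at $z_0$, with $v=J(z_0)u$, define

$$
\Omega_0^u=\{x:\ 0<|r|\le\varepsilon,\ \big|r/|r|-v/|v|\big|\le\varepsilon\},\qquad \Omega_1^u=\{x:\ |r-v|\le\varepsilon\}.
$$

Let $\Omega_i$ be the union of the sets $\Omega_i^u$ over the modes.

**Lemma A.5.** *For sufficiently small $\varepsilon$, small $\eta$ and every $t\ge1$, the probability that $x_{t+j}\in\Omega_{j\bmod2}$ for all $0\le j\le2L$ is at most $e^{-cL}$.*

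*Proof.* We show that $\Psi$ is injective on each piece and that two steps expand volume.

On $\Omega_1^u$, formula (12) holds with the matrix $I-AJ^\top J$, whose determinant is $\det(I-M)\ne0$. Hence $\Psi$ is injective there, and $|\det\partial\Psi|\ge c$.

On $\Omega_0^u$, write $r=\rho\theta$ with $|\theta|=1$. Differentiation gives

$$
\partial\Psi=X-\rho^{-1}\partial U(J^\top\theta)J^\top J,\qquad X=I-\eta\,\partial U(J^\top\theta)\sum_i\theta_i\nabla^2f_i=I+O(\eta).
$$

Thus $\det\partial\Psi=\det X\cdot\det(I-Y/\rho)$, where

$$
Y=JX^{-1}\partial U(J^\top\theta)J^\top=|v|M+O(\varepsilon+\eta).
$$

Homogeneity of $U$ gives $Y\theta=0$ exactly. The other $n-1$ eigenvalues of $Y$ have modulus at least $c$. Therefore $|\det\partial\Psi|\ge c\,\varepsilon^{-(n-1)}$.

Now suppose $\Psi(x)=\Psi(x')$ with $x,x'\in\Omega_0^u$. Then

$$
x-x'=\eta\big[U(J(x)^\top\theta)-U(J(x')^\top\theta')\big].
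$$

This gives $|x-x'|\le C\eta|\theta-\theta'|$, and then $r-r'=(|v|M+O(\varepsilon+\eta))(\theta-\theta')$. The component of $\theta-\theta'$ along $v$ is $O(\varepsilon|\theta-\theta'|)$, because $\theta-\theta'$ is orthogonal to $\theta+\theta'$. Hence

$$
c|\theta-\theta'|^2\le\langle r-r',\theta-\theta'\rangle=\tfrac12(\rho+\rho')|\theta-\theta'|^2\le\varepsilon|\theta-\theta'|^2 .
$$

For small $\varepsilon$, this forces $\theta=\theta'$ and $x=x'$.

The density of $x_t$ is at most $C\eta^{-qp}$. Follow the part of its law that stays in the prescribed sets. There are finitely many pieces, and adding an independent perturbation does not increase the supremum of a density. By change of variables, each pair of steps multiplies this supremum by at most $C\varepsilon^{n-1}$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so that this factor is at most $1/2$. Since $\Omega_0$ is bounded, the probability is at most $C\eta^{-qp}2^{-L}$. ∎

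A peak extends to a smooth branch $\hat u(x)$ on a small chart. Put $\hat v=J\hat u$ and $\hat S=|\hat v|^2$, and regard $A$, $M$ and $P_*$ as functions of $x$. Let $\beta_t$ be the component of $r_t$ orthogonal to $\hat v(x_t)$. We call the time $t$ *$\varepsilon$-good* for this branch if

$$
|\beta_t|^2\le\varepsilon\qquad\text{and}\qquad P_t\ge P_*(x_t)-\varepsilon .
$$

**Lemma A.6 (Capture).** *Fix $\varepsilon>0$. For small $\delta$ and $\eta$, with probability at least $1-e^{-cL}$, some $t_1\in[t_0,t_0+4L^2]$ is $\varepsilon$-good for the branch through some peak at $z_0$.*

*Proof.* Here $o(1)$ denotes a uniform error as $(\delta,\eta)\to0$. On the stated interval, $x_t=z_0+o(1)$ and $P_t$ is bounded, so (9) gives $\sum d_t\le C$. Among $L$ disjoint stretches of $3L$ steps, one has $\sum d_t\le C/L$. On that stretch, $P_t=\bar P+o(1)$ for a number $\bar P$. Lemma A.3 provides modes $u^t$, vectors $v^t=J(z_0)u^t$ and weights $\alpha^t$ with

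$$
|v^t|^2\alpha^t(1-\alpha^t)=\bar P+o(1).
$$

Fix the sets $\Omega_0,\Omega_1$ of Lemma A.5. There is a constant $\kappa>0$ such that, if $\bar P\le\kappa$, every $\alpha^t$ is close enough to $0$ or $1$ to place $x_t$ in $\Omega_0$ or $\Omega_1$ respectively. The formula for $r_{t+1}$ in Lemma A.3 shows that these two cases alternate. Lemma A.5 and a union bound exclude this event.

If $\bar P>\kappa$, the weights stay away from $0$ and $1$. Comparing the two expressions for $r_{t+1}$ gives $u^{t+1}=-u^t$ and $\alpha^{t+1}=1-\alpha^t+o(1)$. Along a parity class, $\alpha^t-\frac12$ thus has increments $o(1)$, and its absolute value is constant up to $o(1)$. It is therefore itself constant up to $o(1)$. So the window at the start of the stretch $o(1)$-shadows a single cycle $(z_0,u,\alpha)$, with $|v|^2\alpha(1-\alpha)\ge\kappa/2$.

Among such cycles, those for which $u$ is not a peak, or $|v|^2\alpha(1-\alpha)\le P_*-\varepsilon/2$, form a compact set of unstable cycles. Lemma A.4 and a union bound exclude them. In the remaining case, the start of the stretch is $\varepsilon$-good. ∎

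### A.4 Remaining on the branch

Fix a branch on a chart. We call $t$ *aligned* if $x_t$ is in the chart, $|\beta_t|\le b$ and $P_t\ge P_*(x_t)/2$, where $b>0$ is a small constant.

**Lemma A.7.** *For small $b$ and $\eta$, an aligned time satisfies $r_t=\pm\alpha_t\hat v(x_t)+\beta_t$ with $\alpha_t\in[c,1-c]$, and the sign is reversed at time $t+1$. Moreover:*

*(a) We have*

$$
P_t=\hat S\alpha_t(1-\alpha_t)+O(|\beta_t|^2+\eta),\qquad \alpha_{t+1}=1-\alpha_t+O(|\beta_t|^2+\eta),\qquad |\beta_{t+1}|+|w_{t+1}|=O(|\beta_t|+\eta).
$$

*(b) $P_{t+1}-P_t\ge c|\beta_t|^2-C\eta^2$.*

*(c) If $P_t\ge P_\*(x_t)-\gamma$ with $0\le\gamma\le1$, then*

$$
|\beta_{t+4}|^2\le|\beta_t|^2\big(1+C\gamma+C|\beta_t|^2\big)+C\eta .
$$

*Proof.* By (8), $P_t=N(J_t^\top r_t)-|r_t|^2+O(\eta|r_t|)$. Positivity of $P_t$ bounds $|r_t|$. The same formula then gives $P_t=\hat S\alpha_t(1-\alpha_t)+O(b+\eta)$, which confines $\alpha_t$ to $[c,1-c]$.

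Freeze all coefficients at $x_t$, and write $\alpha=\alpha_t$, $\beta=\beta_t$, $v=\hat v$ and $E=E_\alpha$. By oddness we may take the plus sign. Near the cycle $G$ is smooth, and

$$
G(\alpha v+\beta)=-(1-\alpha)v+(I-M/\alpha)\beta+O(|\beta|^2).
$$

For $j\le4$ we have $r_{t+j}=G^j(r_t)+O(\eta)$ and $\hat v(x_{t+j})=v+O(\eta)$. This proves (a).

The component of $G^2(\alpha v+\beta)$ along $v$ is $(\alpha+O(|\beta|^2))v$. Its orthogonal component is

$$
E\beta+Z(\beta)+O(|\beta|^3),
$$

where $Z$ is a homogeneous quadratic map depending smoothly on $\alpha$. By (11), $I-E$ is uniformly invertible on $v^\perp$. For small $b$, this and (8) give

$$
|\beta|\le C|r_{t+2}-r_t|+C\eta\le C(|w_{t+1}|+\eta).
$$

Lemma A.2 gives $P_{t+1}-P_t\ge c|w_{t+1}|^2-C\eta^2$, and (b) follows.

For (c), the orthogonal component of $G^4(\alpha v+\beta)$ is

$$
\beta'=E^2\beta+EZ(\beta)+Z(E\beta)+O(|\beta|^3).
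$$

Put $\ell=|(I+E)\beta|$. Since $Z$ is even, $Z(E\beta)=Z(\beta)+O(\ell|\beta|)$. Since $E$ is symmetric, $\langle E^2\beta,(I+E)Z(\beta)\rangle=O(\ell|\beta|^2)$. Hence

$$
|\beta'|^2\le|E^2\beta|^2+C\ell|\beta|^2+C|\beta|^4 .
$$

By (a) and (11), the eigenvalues of $E$ on $v^\perp$ lie in $[-1-\gamma',1-c]$, where $\gamma'=C(\gamma+|\beta|^2+\eta)$. Each such eigenvalue $\mu$ satisfies $\mu^4\le1+C\gamma'-c'(1+\mu)^2$ for some $c'>0$. Therefore

$$
|E^2\beta|^2\le(1+C\gamma')|\beta|^2-c'\ell^2 .
$$

Young's inequality gives $C\ell|\beta|^2\le c'\ell^2+C'|\beta|^4$. Since $\beta_{t+4}=\beta'+O(\eta)$, this proves (c). ∎

Summing (b) over any interval of at most $2T/\eta^2$ consecutive aligned times gives

$$
\sum_t|\beta_t|^2\le C.\tag{13}
$$

**Lemma A.8 (Persistence).** *Fix a sufficiently small $\varepsilon>0$. For small $\eta$, the following holds with probability at least $1-e^{-cL}$. Whenever $1\le t\le T/\eta^2$ is $\varepsilon$-good and $x_t$ is at distance at least $\sqrt\eta$ from the boundary of the chart, all times in $[t,t+4L^2]$ are aligned, and some time in $(t,t+4L^2]$ is $\varepsilon/2$-good.*

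*Proof.* On this interval the iterates move by $O(\eta L^2)$. As long as the preceding times are aligned, Lemma A.7(b) and continuity of $P_*$ give $P_s\ge P_*(x_s)-2\varepsilon$. Put $a_j=|\beta_{t+4j}|^2+\varepsilon$. By Lemma A.7(c),

$$
a_{j+1}\le a_j\big(1+C|\beta_{t+4j}|^2\big)+C\eta .
$$

By (13), $a_j\le e^C(2\varepsilon+C\eta L^2)\le C'\varepsilon$, with $C'$ independent of $\varepsilon$. Lemma A.7(a) gives a bound of the same form at intermediate times. For small $\varepsilon$ these bounds are below $b^2$. By induction, the whole interval is aligned.

By (13) again, some stretch of $3L$ times in $(t,t+4L^2]$ has $\sum|\beta|^2\le C/L$. Let $s$ be its first time. Summing the estimate on $\alpha$ in Lemma A.7(a) shows that the window at $s$ $o(1)$-shadows the cycle $(x_s,\pm\hat u(x_s),\alpha_s)$, as $\eta\to0$.

If $s$ is not $\varepsilon/2$-good, then $\hat S\alpha_s(1-\alpha_s)\le P_*-\varepsilon/4$. The cycles of the branch that satisfy this inequality and $\alpha\in[c,1-c]$ form a compact set of unstable cycles. Lemma A.4 and a union bound over $s\le2T/\eta^2$ exclude this event. ∎

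### A.5 Averaging

We now allow $n=1$ again, keeping (10) and the notation $\hat u,\hat v,\hat S$. The pseudoinverse $M^+$ is smooth because $M$ has constant rank. Define

$$
B=AJ^\top M^+,\qquad Q=(I-BJ)A,\qquad \hat V=-\tfrac14Q\nabla\hat S .
$$

Since $\ker M=\mathbb R\hat v$ and $AJ^\top\hat v=0$, we have

$$
(I-BJ)AJ^\top=AJ^\top(I-M^+M)=0.\tag{14}
$$

The matrix $Q$ is symmetric, so $JQ=0$, and the range of $Q$ lies in $T_{\hat u}\Sigma\cap\ker J$. For $y$ in this space and any $g$,

$$
\Lambda[Qg,y]=\langle g-J^\top M^+JAg,y\rangle=\langle g,y\rangle .
$$

Taking $g=-\frac14\nabla\hat S$ gives the optimality condition of (4). Hence $\hat V=V$ on $\mathcal M$.

Because $\hat u$ is a critical point of $|Ju|^2$ on $\Sigma$, we have $\nabla\hat S=2\sum_i\hat v_i\nabla^2f_i\,\hat u$. Differentiating $\hat u=U(J^\top\hat v)$ in the direction $\hat u$ therefore gives

$$
\partial\hat u[\hat u]=\tfrac12A\nabla\hat S+AJ^\top\partial\hat v[\hat u].\tag{15}
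$$

**Lemma A.9.** *Let $n\ge2$ and $y_t=x_t-B(x_t)f(x_t)$. If $t-1$ and $t$ are aligned, then*

$$
y_{t+1}-y_{t-1}=2\eta^2\hat V(y_{t-1})+O(\eta e_t),\qquad e_t=|\beta_{t-1}|^2+\eta^2 .
$$

*Proof.* By Lemma A.7(a), the quantities $|\beta_t|^2$, $\eta|\beta_{t-1}|$ and $\eta|w_t|$ are all $O(e_t)$. Let $s$ be the sign at time $t$. With $A$ and $J$ evaluated at $x_t$,

$$
u_t=s\hat u(x_t)+\frac{AJ^\top\beta_t}{\alpha_t}+O(e_t),\qquad u_{t-1}=-s\hat u(x_{t-1})+\frac{AJ^\top\beta_{t-1}}{\alpha_{t-1}}+O(e_t).
$$

Also $x_t-x_{t-1}=s\eta\hat u(x_t)+O(e_t)$. Adding the two expansions and using (15), we obtain

$$
w_t=\tfrac\eta2A\nabla\hat S+AJ^\top h_t+O(e_t)
$$

for some $h_t\in\mathbb R^n$. Write $w_t=(I-BJ)w_t+BJw_t$. By (14) and (8),

$$
w_t=\tfrac\eta2Q\nabla\hat S-B(r_{t+1}-r_{t-1})+O(e_t).
$$

Multiplying by $-\eta$ gives

$$
x_{t+1}-x_{t-1}=2\eta^2\hat V(x_t)+\eta B(x_t)(r_{t+1}-r_{t-1})+O(\eta e_t).
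$$

Replacing $B(x_t)$ by $B(x_{t-1})$ and $\hat V(x_t)$ by $\hat V(y_{t-1})$ costs $O(\eta e_t)$. Finally,

$$
\eta\big(B(x_{t+1})-B(x_{t-1})\big)r_{t+1}=O(\eta^2|w_t|+\eta^5)=O(\eta e_t).
$$

The claim follows from the definition of $y_t$. ∎

### A.6 Proof of Theorem 3.2

Put $\Delta=|x_0-z_0|+\eta L^2$. For each of the finitely many peaks at $z_0$, divide $[0,T]$ into finitely many intervals. Choose them so that, on each one, $z(\tau)$ stays in the interior of a chart carrying a branch with $u(\tau)=\hat u(z(\tau))$.

**Case $n\ge2$.** Choose $\varepsilon$ small enough for Lemma A.8 in all these charts. Work on the event where Lemmas A.6 and A.8 hold, which has probability at least $1-e^{-cL}$. Lemma A.6 selects a peak and an $\varepsilon$-good time $t_1\le C\Delta/\eta$. Up to that time, $|x_t-z(t\eta^2)|\le C\Delta$.

Consider the first interval. As long as $x_t$ stays within a small fixed distance of $z(t\eta^2)$, repeated use of Lemma A.8 shows that all times from $t_1$ on are aligned. By Lemma A.9, each parity class of $y_t$ is an Euler scheme for $\hat V$ with step $2\eta^2$. By (13), its errors sum to at most

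$$
C\eta\sum_te_t=O(\eta).
$$

The curve $z(\tau)$ is an integral curve of $\hat V$, and $y_t=x_t+O(\eta)$. The discrete Grönwall inequality gives $|x_t-z(t\eta^2)|\le C\Delta$. For small $\delta$ and $\eta$ this is less than the fixed distance, so the bound holds on the whole interval.

There is an $\varepsilon/2$-good time within $4L^2$ steps of the end of the interval. A change of chart alters $|\beta_t|$, $P_t$ and $P_*(x_t)$ by $O(\eta)$, so this time is $\varepsilon$-good in the next chart. Repeating the argument finitely many times proves the bound on $x_t$.

The signs alternate from $t_1$ on. After replacing the peak by its opposite if necessary, which does not change $z(\tau)$, we have $u_t=(-1)^t\hat u(x_t)+O(|\beta_t|)$. Thus

$$
\eta^2\sum_{t\le T/\eta^2}|u_t-(-1)^tu(t\eta^2)|^2\le C\Big(\eta^2t_1+\eta^2\sum_{t\ge t_1}|\beta_t|^2+\Delta^2\Big)\le C\Delta^2 .
$$

**Case $n=1$.** Off $\mathcal M$, the gradient is a nonzero multiple of $J^\top\hat v$, so $u_t=\pm\hat u(x_t)$ exactly. By Lemma A.1, $x_t$ is within $O(\eta)$ of $\mathcal M$ from $t_0$ on. Here $AJ^\top=0$ and $Q=A$, so (15) reads $\partial\hat u[\hat u]=-2\hat V$.

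The field $\hat u$ is transverse to $\mathcal M$. Let $\Phi$ be the smooth projection onto $\mathcal M$ along its integral curves. Differentiating $\partial\Phi[\hat u]=0$ gives $\partial^2\Phi[\hat u,\hat u]=2\,\partial\Phi[\hat V]$. On $\mathcal M$, the map $\partial\Phi$ fixes tangent vectors. Hence, whatever the sign of the step,

$$
\Phi(x_{t+1})=\Phi(x_t)+\eta^2\hat V(\Phi(x_t))+O(\eta^3).
$$

Since $\Phi(x_t)=x_t+O(\eta)$, Grönwall's inequality in each chart proves (5). The perturbations entered only through the bound $|\xi_t|\le\eta^4$ and the fact that the iterates avoid $\mathcal M$. ∎

### A.7 Proof of Theorem 3.3

Let $k=\dim\mathcal V=\dim\mathcal M-(D-1)$. If $k=0$, every point is at rest and the claims are immediate. Otherwise choose a smooth $\Lambda$-orthonormal frame $X_1,\dots,X_k$ of $\mathcal V$ near $z^*$, and put $\zeta_i=dS[X_i]$. Then $V=-\frac14\sum_i\zeta_iX_i$.

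Since $dS(z^*)=0$, the matrix $K_{ij}=d\zeta_i[X_j]$ at $z^*$ is the Hessian of $S$ restricted to $\mathcal V$. It is positive definite. Hence $\zeta$ is a submersion near $z^*$, and $\mathcal R=\{\zeta=0\}$ is a manifold of dimension $D-1$.

In a neighborhood of $z^*$,

$$
\frac d{d\tau}|\zeta|^2=-\frac12\sum_{i,j}\zeta_i\zeta_j\,d\zeta_i[X_j]\le-c|\zeta|^2,\qquad|\dot z|\le C|\zeta|.
$$

A solution started close enough to $z^*$ therefore has length $O(|\zeta(z(0))|)$. It stays in the neighborhood and converges to a point of $\mathcal R$ at a uniform exponential rate.

The linearization $\partial V(z^*)=-\frac14\sum_iX_i\,d\zeta_i$ has $k$ negative eigenvalues, those of $-K/4$, and its other eigenvalues are zero. We apply the strong stable manifold theorem [5]. For an equilibrium with this spectrum, it states that the orbits which stay nearby and converge to the equilibrium exponentially fast lie on a $C^1$ manifold of dimension $k$. This proves the third claim. The last assertion follows because $z^*$ is an isolated critical point of $S$. ∎

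### A.8 Proof of Proposition 3.1

Let $\mathcal Z$ be the set of tuples $(u,\theta,g,J')$ in which $u\in\Sigma$, $\theta$ is a unit vector of $\mathbb R^n$, $g\perp T_u\Sigma$, and $J'\in\mathbb R^{n\times p}$ satisfies $J'u=0$ and $J'^\top\theta=0$. It is a smooth manifold of dimension

$$
p+(n-1)+(n-1)(p-1)=np.
$$

Map it to $\mathbb R^{n\times p}$ by $J=\theta g^\top+J'$. Every mode $u$ of a full-rank $J$ arises in this way, with $\theta=Ju/|Ju|$ and $g=J^\top\theta$. The vector $g$ then belongs to the convex cone $\mathcal C_u$ of normal vectors for which $u$ is a maximizer. A smooth map between manifolds of equal dimension sends null sets to null sets. It therefore suffices to show that the tuples coming from degenerate modes are null in $\mathcal Z$.

Fix $u$ and $\theta$. The boundary of $\mathcal C_u$ is null in the normal space. Since $\Sigma$ lies on a sphere, $u$ is itself a normal vector. If $g$ is interior to $\mathcal C_u$, then $g-\varepsilon u\in\mathcal C_u$ for some $\varepsilon>0$, and so

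$$
\langle g,u-u'\rangle\ge\varepsilon\langle u,u-u'\rangle=\tfrac\varepsilon2|u-u'|^2\qquad(u'\in\Sigma).
$$

Thus $g$ is regular, and so is $Hu=\langle g,u\rangle g$. This is condition 1.

Fix such a $g$. On $T_u\Sigma$ we have $J=J'$. Condition 2 fails only where the determinant of the form $\langle g,u\rangle\Lambda_g-J'^\top J'$ on $T_u\Sigma$ vanishes. This determinant is a polynomial in $J'$ that is nonzero at $J'=0$. Condition 3 asks that $J':T_u\Sigma\to\theta^\perp$ be onto. This holds for almost every $J'$, because $T_u\Sigma\subset u^\perp$ and $\dim\Sigma\ge n-1$. Fubini's theorem completes the proof. ∎
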